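\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tsh}{T_{\mathrm{sh}}}
\newcommand{\Tsq}{T_{\mathrm{sq}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Deflation for Shifted Systems and the Inverse Square Root:\\
Complexity and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
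Deflation accelerates the conjugate gradient (CG) method even if the deflation
subspace is not invariant. The multishift CG method solves all systems
$(A+\sigma I)x=b$, $\sigma\ge0$, for the price of one. We determine how far
these two savings can be combined. We count products with $A$ in exact
arithmetic, in the worst case over symmetric matrices of any dimension, and we
admit all adaptive randomized methods.

Let the spectrum of $A$ lie in $[\kappa^{-1},1]$ and let a subspace with weak
approximation constant $K$ be given, where $32\le K\le\kappa$ and
$\kappa\ge10^6$. Let $\eps$ be below an absolute constant and
$L=\log(1/\eps)$. We show that solving all shifted systems to relative energy
error $\eps$ takes
\[
  \Theta\Bigl(\sqrt K\,L^2\log\bigl(1+\sqrt{\kappa/K}\big/L\bigr)\Bigr)
\]
products. The same holds for $A^{-1/2}b$ if $\eps\le(K\log\kappa)^{-C}$ with an
absolute constant $C$. For $\eps\to0$ this is the cost $\Theta(\sqrt\kappa\,L)$
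of the undeflated method.

We then consider subspaces spanned by eigenvectors with error $\eps^\alpha$.
For fixed $K\ge32$, $\kappa\ge L^3$ and $\log\kappa=o(L)$, the threshold at
which the cost drops to the order of a single solve is $\alpha=1$ for the
shifted systems and $\alpha=1/2$ for $A^{-1/2}b$.
\end{abstract}

\section{Introduction}

We study the family of shifted linear systems
\begin{equation}\label{eq:shifted}
  (A+\sigma I)\,x(\sigma)=b,\qquad \sigma\ge0,
\end{equation}
where $A\in\R^{n\times n}$ is symmetric with spectrum in $[\kappa^{-1},1]$.
Such families are a standard route to matrix functions. An important example,
needed for instance in lattice QCD \cite{ABF,EFLSV}, is
\begin{equation}\label{eq:stieltjes}
  A^{-1/2}b=\int_0^\infty x(\sigma)\,d\mu(\sigma),\qquad
  d\mu(\sigma)=\frac{d\sigma}{\pi\sqrt\sigma}.
\end{equation}

Let $\eps$ be the tolerance and $L=\log(1/\eps)$. There are two well-known ways
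to save products with $A$. Krylov subspaces do not depend on the shift, so the
multishift CG method \cite{Jeg} solves the whole family with
$\cO(\sqrt\kappa\,L)$ products. Deflation \cite{Dos,Nic,SYEG} removes the
dependence on $\kappa$ for a single system. Kahl and Rittich \cite{KR} bound the
effective condition number by the constant $K$ of a weak approximation property
of the deflation subspace $\cS$, which gives $\cO(\sqrt K\,L)$ products. The
subspace may be far from invariant, as in multigrid methods or in \cite{Lue}.
They deduce that deflated eigenvectors need only a limited accuracy, which does
not depend on $\eps$, and they name rational approximations of matrix functions
as an application. This raises the question whether an inexact subspace allows
us to solve \eqref{eq:shifted}, or to evaluate \eqref{eq:stieltjes}, with
$\cO(\sqrt K\,L)$ products in total.

The difficulty is that deflating a non-invariant subspace destroys the shift
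invariance. The closest earlier result is due to Soodhalter, Szyld and Xue
\cite{SSX}. They show that within recycled GMRES the residuals of the shifted
systems can in general not be kept collinear. This excludes one construction,
but gives no bound on the cost of others. In practice one solves the
$\cO(L\log\kappa)$ systems of a rational approximation \cite{HHT} separately.
Alternatively one uses multishift CG for the large shifts and a multigrid solver
for each small one, as proposed by Alexandrou, Bacchio and Finkenrath
\cite{ABF}, or one keeps to shift-invariant preconditioners (see \cite{RH} for a
recent account). Lower bounds for all methods are known when no subspace is
given \cite{BHSW,CDLLN,DEM,NY}. In particular, Derezi\'nski, Epperly and Meyer
\cite{DEM} prove that $\Omega(\sqrt\kappa\,L)$ products are then needed for one
system. In our setting this yields only $\Omega(\sqrt K\,L)$.

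We close the gap between these bounds and answer two questions.

First, we determine the complexity of the problem. Section~\ref{sec:review}
fixes the model, in which all coarse solves are free.
Section~\ref{sec:upper} shows that a hybrid method in the spirit of \cite{ABF}
needs $\cO(\Phi)$ products, where
\begin{equation}\label{eq:Phi}
  \Phi=\sqrt K\,L^2\,\log\Bigl(1+\frac{\sqrt{\kappa/K}}{L}\Bigr).
\end{equation}
Our main result, proved in Sections~\ref{sec:hard} and~\ref{sec:lower}, is that
every method needs $\Omega(\Phi)$ products in the worst case. For
\eqref{eq:shifted} this holds if $32\le K\le\kappa$, $\kappa\ge10^6$ and $\eps$
is below an absolute constant. For \eqref{eq:stieltjes} we assume in addition
that $\eps\le(K\log\kappa)^{-C}$. Consequently no deflated multishift method
has a linear rate of convergence that depends on $K$ only. The same is true if
a spectrally equivalent preconditioner is given instead of a subspace.

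Second, in Section~\ref{sec:accuracy} we ask how accurate approximate
eigenvectors must be to bring the cost down to the order of one solve. In
contrast to a single system, the answer depends on the tolerance. For fixed
$K\ge32$, $\kappa\ge L^3$ and $\log\kappa=o(L)$, the family \eqref{eq:shifted}
requires asymptotically all of the digits wanted in the result. For
\eqref{eq:stieltjes}, half of them are necessary and sufficient.

We use the following notation. The Euclidean inner product is
$\ip{\cdot}{\cdot}$, the Euclidean and spectral norms are $\|\cdot\|$, and
$\|x\|_M^2=\ip{Mx}{x}$. We write $M\preceq M'$ if $M'-M$ is positive
semi-definite. The orthogonal and the $A$-orthogonal projection onto $\cS$ are
$\pi(\cS)$ and $\pi_A(\cS)$. The letters $c$ and $C$ denote positive absolute
constants which may change from line to line. The constants in $\cO$, $\Omega$
and $\Theta$ are absolute as well. Throughout, $32\le K\le\kappa$ and
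$0<\eps\le1/3$.

\section{Review of Deflation and Shifted Systems}\label{sec:review}

\begin{definition}\label{def:model}
An input $(A,\cS,b)$ of any dimension is \emph{$(K,\kappa)$-admissible} if
$\kappa^{-1}I\preceq A\preceq I$ and $\cS$ has the weak approximation property
\begin{equation}\label{eq:wap}
  \|x-\pi(\cS)x\|^2\le K\,\|x\|_A^2\qquad\text{for all }x.
\end{equation}
A \emph{method} receives $K$, $\kappa$, $\eps$, $b$, a matrix $V$ whose columns
are an orthonormal basis of $\cS$, and the matrix $AV$. It may then ask for
products $Av$ with adaptively chosen vectors $v$. It may use randomness, and all
other (measurable) operations are exact and free.
\end{definition}

We consider two tasks and measure each error in the energy norm of the equation
being solved.
\begin{itemize}
\item[(Sh)] Return $\tilde x(\sigma)$ with
  $\|\tilde x(\sigma)-x(\sigma)\|_{A+\sigma I}\le\eps\|x(\sigma)\|_{A+\sigma I}$
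  for all $\sigma\ge0$.
\item[(Sq)] Return $\tilde x$ with
  $\|\tilde x-A^{-1/2}b\|_{A^{1/2}}\le\eps\|A^{-1/2}b\|_{A^{1/2}}$.
\end{itemize}
Let $\Tsh$ and $\Tsq$ be the smallest numbers of products with which a method
solves the respective task, with probability at least $2/3$, on every
$(K,\kappa)$-admissible input. Relative Euclidean errors differ from those
above by a factor of at most $\sqrt\kappa$. For $\eps\le\kappa^{-1}$ the choice
of norm therefore changes $L$ only by a constant factor.

The subspace $\cS$ serves for each individual shift.

\begin{lemma}\label{lem:dcg}
Let $\sigma\ge0$ and $0<\delta\le1/2$. For an admissible input, any system with
the matrix $A+\sigma I$ can be solved to relative energy error $\delta$ with
$\cO(\sqrt K\log(1/\delta))$ products.
\end{lemma}
\begin{proof}
By \eqref{eq:wap} we have
$(K^{-1}+\sigma)\|x-\pi(\cS)x\|^2\le\|x\|_{A+\sigma I}^2$. By
\cite[Theorem~3.4]{KR} the non-zero eigenvalues of the deflated matrix
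$(A+\sigma I)(I-\pi_{A+\sigma I}(\cS))$ then lie in $[K^{-1}+\sigma,1+\sigma]$.
Thus deflated CG has effective condition number at most $K$. Since $AV$ is
known, each step takes one product.
\end{proof}

The second task is not harder than the first.

\begin{lemma}\label{lem:integrate}
If $\tilde x(\sigma)$ satisfies \textup{(Sh)}, then
$\tilde x=\int\tilde x(\sigma)\,d\mu(\sigma)$ satisfies \textup{(Sq)}.
\end{lemma}
\begin{proof}
For every vector $f$ the Cauchy--Schwarz inequality and \eqref{eq:stieltjes}
give
\[
  |\ip{\tilde x-A^{-1/2}b}{f}|
  \le\eps\int\|b\|_{(A+\sigma I)^{-1}}\|f\|_{(A+\sigma I)^{-1}}\,d\mu(\sigma)
  \le\eps\,\|b\|_{A^{-1/2}}\|f\|_{A^{-1/2}}.
\]
Take $f=A^{1/2}(\tilde x-A^{-1/2}b)$ and note that
$\|b\|_{A^{-1/2}}=\|A^{-1/2}b\|_{A^{1/2}}$.
\end{proof}

\section{Convergence of a Hybrid Method}\label{sec:upper}

The upper bound combines known ingredients. The splitting into small and large
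shifts is that of \cite{ABF}.

\begin{proposition}\label{prop:upper}
We have $\Tsq\le\Tsh=\cO(\Phi)$, and a deterministic method attains this bound.
\end{proposition}
\begin{proof}
Put $R=\sqrt{\kappa/K}$. If $R\le L$, then $\Phi=\Theta(\sqrt\kappa\,L)$ and
multishift CG suffices.

Let $R>L$ and $\bar\sigma=1/(KL^2)$. For $\sigma\ge\bar\sigma$ the condition
number of $A+\sigma I$ is at most $1+KL^2$. Multishift CG solves all of these
systems with $\cO(\sqrt K\,L^2)$ products.

Now fix $\sigma_*\ge0$ and put $M=A+\sigma_*I$ and $h=\sigma_*+\kappa^{-1}$.
For $|\sigma-\sigma_*|\le h/2$ we have
$\frac12M\preceq A+\sigma I\preceq\frac32M$ and
\[
  x(\sigma)=\sum_{i\ge0}\Bigl(\frac{\sigma_*-\sigma}{h}\Bigr)^i x_i,
  \qquad x_0=M^{-1}b,\quad x_{i+1}=hM^{-1}x_i.
\]
We compute the first $\cO(L)$ coefficients successively by Lemma~\ref{lem:dcg}
with $\delta=c\eps$. Since $hM^{-1}$ does not increase the $M$-norm, the error
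in $x_i$ is at most $((1+\delta)^{i+1}-1)\|x_0\|_M$. Summing with weights
$2^{-i}$ shows that (Sh) holds on this interval of shifts, at a cost of
$\cO(\sqrt K\,L^2)$ products. Finally,
$\cO(\log(1+\kappa\bar\sigma))=\cO(\log(1+R/L))$ such intervals cover
$[0,\bar\sigma]$.
\end{proof}

\section{A Family of Hard Problems}\label{sec:hard}

Our hard matrices consist of a known part and a Gaussian matrix acting on
$\cS^\perp$. Each product reveals one new Gaussian direction. This direction
enters the solution for the $j$th of $r$ shifts through a known diagonal matrix
$G_j$. We design the known part so that one linear functional of small norm
takes the same value on all $G_j$. In Section~\ref{sec:lower} this will imply
that one product shrinks the volume spanned by the $r$ unknown parts of the
solutions by a limited factor, which does not depend on $r$.

\subsection{A Scalar Equation}

Fix $\tau,\gamma\in(0,1]$ and put
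\[
  \eta=\frac1{20},\qquad m_0=\frac1{1+\tau}+\frac{\eta\tau^2}2,\qquad
  \psi(\zeta)=\frac{(1-\zeta)^2}{400\,\zeta}.
\]
Let $\nu$ be the distribution of $\lambda=\sin^2(t/2)/100$, where $t$ has the
density $\frac2\pi\cos^2(t/2)$ on $[0,\pi]$. The functions
$P_i(\lambda)=\cos((i+\frac12)t)/\cos(t/2)$, $i\ge0$, are orthonormal in
$L^2(\nu)$, and $P_0=1$. For $0<\zeta<1$ a geometric series gives
\begin{equation}\label{eq:gen}
  \frac{\psi(\zeta)}{\psi(\zeta)+\lambda}
  =\frac{(1-\zeta)^2}{1-2\zeta\cos t+\zeta^2}
  =(1-\zeta)\sum_{i\ge0}\zeta^iP_i(\lambda).
\end{equation}

Equation \eqref{eq:pastur} below is Pastur's equation \cite{Pas} for the
matrices that we are going to construct.

\begin{lemma}\label{lem:scalar}
There is a holomorphic function $\varphi$ on the annulus $\frac14<|\zeta|<1$
which is positive on $(\frac14,1)$, satisfies
$|\varphi|\le\frac1{10}\min\{1,|1-\zeta|\}$, and has the following property.
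For $\zeta\in(\frac14,1)$ the quantities
\begin{gather*}
  \beta=2+\varphi,\qquad s=\frac{\psi\beta}{\beta+\gamma},\qquad
  m=m_0+\tau^2s-\tau\varphi,\\
  g^0=\frac1{1+\tau+\tau\varphi},\qquad
  g(\lambda)=\frac1{\tau\,(\beta+\gamma s/(s+\lambda))}
\end{gather*}
fulfill
\begin{equation}\label{eq:pastur}
  m=g^0+\eta\tau^3\int g\,d\nu.
\end{equation}
\end{lemma}
\begin{proof}
The definition of $s$ gives
\begin{equation}\label{eq:g}
  \tau g(\lambda)=\frac{s+\lambda}{\beta(\psi+\lambda)}
  =\frac1\beta-\frac{\gamma}{\beta(\beta+\gamma)}\cdot\frac{\psi}{\psi+\lambda}.
\end{equation}
By \eqref{eq:gen} the last fraction has integral $1-\zeta$. We insert this in
\eqref{eq:pastur} and multiply by $\beta(\beta+\gamma)/\tau^2$ to obtain the
equivalent equation
\begin{equation}\label{eq:phi}
  \varphi\,J(\varphi)=\psi\beta^2+\eta\gamma(1-\zeta),
\end{equation}
where
\[
  J(\varphi)=\beta(\beta+\gamma)
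  \Bigl(\frac{2+\tau+(1+\tau)\varphi}{(1+\tau)(1+\tau+\tau\varphi)}
  -\frac\eta{2\beta}\Bigr).
\]
Let $\varphi$ be complex with $|\varphi|\le\frac1{10}$. The first fraction in
the bracket has modulus at least $\frac23$, so $|J|\ge2$. On the annulus we have
$|\psi|\le\min\{1/64,|1-\zeta|/80\}$. Hence the right hand side of
\eqref{eq:phi} has modulus less than $\frac15\min\{1,|1-\zeta|\}$.

By Rouch\'e's theorem \eqref{eq:phi} has exactly one root in
$|\varphi|<\frac1{10}$. It is simple, so it depends holomorphically on $\zeta$,
and it obeys the stated bound. For $\zeta\in(\frac14,1)$ it is real by
uniqueness. It is positive because $J$ and the right hand side are positive.
\end{proof}

Given points $\zeta_j$, we write $\psi_j,\beta_j,s_j,m_j,g^0_j,g_j$ for the
corresponding quantities and define
\[
  k_{jl}=g_j^0g_l^0+\eta\tau^3\int g_jg_l\,d\nu .
\]
The next lemma is the main step of the construction. Its constant does not
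depend on the number of points.

\begin{lemma}\label{lem:kernel}
Let $\zeta_1,\dots,\zeta_r\in(0,1)$ be distinct with
$\sum_j(1-\zeta_j)\le\frac14$. Then
\begin{equation}\label{eq:kdiag}
  (1+1.1\tau)^{-2}\le k_{jj}\le1-\tau/2 .
\end{equation}
Moreover, there is an absolute constant $C_*\ge2$ such that for all $a\in\R^r$
\begin{equation}\label{eq:kernel}
  \sum_{j,l}k_{jl}a_ja_l\ge\rho\Bigl(\sum_ja_j\Bigr)^2,
  \qquad\text{where }\rho=(1+\tau/\gamma^2)^{-C_*}.
\end{equation}
\end{lemma}
\begin{proof}
The bounds \eqref{eq:kdiag} follow from $0<\varphi\le\frac1{10}$,
$0<g\le1/(2\tau)$ and $(1+\tau)^{-2}\le1-3\tau/4$.

By Lemma~\ref{lem:scalar} the function
\[
  \chi=\frac{g^0\,\beta(\beta+\gamma)}{1+\tau}\cdot\frac{\varphi}{1-\zeta}
\]
is holomorphic on the annulus with $|\chi|\le1$. We first interpolate it by a
bounded holomorphic function on the unit disc. Consider the Blaschke product
\[
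  B(\zeta)=\zeta\prod_{j=1}^r\frac{\zeta_j-\zeta}{1-\zeta_j\zeta}.
\]
Since $\zeta_j\ge\frac34$, on the circle $|\zeta|=\frac12$ we have
\[
  \Bigl|\frac{1-\zeta_j\zeta}{\zeta_j-\zeta}\Bigr|^2
  =1+\frac{(1-\zeta_j^2)(1-|\zeta|^2)}{|\zeta_j-\zeta|^2}\le1+24(1-\zeta_j).
\]
Thus $|\chi/B|\le2e^3$ on this circle.

On $\frac14<|\zeta|<\frac34$ we split the Laurent series as $\chi/B=f_++f_-$,
where $f_-$ collects the negative powers. Then $f_+$ is holomorphic for
$|\zeta|<\frac34$ and $f_-$ is holomorphic for $|\zeta|>\frac14$. Cauchy's
formula gives $|f_-|\le C$ for $|\zeta|\ge\frac34$. Therefore
\[
  F=Bf_+=\chi-Bf_-
\]
defines a holomorphic function on the unit disc with $F(0)=0$ and
$F(\zeta_j)=\chi(\zeta_j)$. By the maximum principle $|F|\le C$. Its Taylor
coefficients $F_i$ are real and satisfy $\sum_iF_i^2\le C$.

Now put $h=-(\eta\gamma\tau)^{-1}\sum_{i\ge1}F_iP_i$. Then $\int h\,d\nu=0$, and
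\eqref{eq:g} and \eqref{eq:gen} yield
\[
  g_j^0+\eta\tau^3\int hg_j\,d\nu
  =g_j^0+\frac{\tau(1-\zeta_j)F(\zeta_j)}{\beta_j(\beta_j+\gamma)}
  =g_j^0\Bigl(1+\frac{\tau\varphi(\zeta_j)}{1+\tau}\Bigr)=\frac1{1+\tau}
\]
for every $j$. We multiply by $a_j$, sum, and apply the Cauchy--Schwarz
inequality in $\R\oplus L^2(\eta\tau^3\nu)$. In this space $(k_{jl})$ is the
Gram matrix of the elements $(g_j^0,g_j)$, and $(1,h)$ has squared norm at most
$1+C\tau/\gamma^2$. Hence
\[
  \Bigl(\sum_ja_j\Bigr)^2\le(1+\tau)^2(1+C\tau/\gamma^2)\sum_{j,l}k_{jl}a_ja_l,
\]
which implies \eqref{eq:kernel}.
\end{proof}

\subsection{The Matrices}

From now on $\tau=\sqrt{32/K}$. The parameter $\gamma\in(0,1]$ will control how
far $\cS$ is from being invariant. We choose real numbers $p,\ell$ and an
integer $r\ge1$ with
\begin{equation}\label{eq:param}
  1\le p\le\ell,\qquad 50\,p\,e^{r/p}\le\sqrt{\kappa/K}.
\end{equation}
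We put $X=re^\ell/\tau\ge e$ and $N=\lceil X^{C_0}\rceil$, where $C_0$ is a
sufficiently large absolute constant. Define $\zeta_j\in(0,1)$ by
\[
  \psi_j=\psi(\zeta_j)=\frac{e^{-2j/p}}{(80p)^2},\qquad j=1,\dots,r.
\]
Since $1-\zeta_j\le20\sqrt{\psi_j}$, these points satisfy the assumption of
Lemma~\ref{lem:kernel}. With $s_0=K/(4\kappa)$, condition \eqref{eq:param} gives
\[
  s_0\le\tfrac23\psi_j\le s_j\le\psi_j .
\]

Let $N'=\lceil\eta\tau^3N\rceil$ and $d=N+N'+r$. We split the coordinates of
$\R^d$ into three groups.
\begin{itemize}
\item The group $I_0$ has $N$ elements.
\item The group $I_1$ has $N'$ elements. They carry as numbers $\lambda_i$ the
  quantiles of $\nu$ of the orders $1/N',2/N',\dots,1$.
\item The group $I_2=\{1,\dots,r\}$ carries the numbers $\lambda_i=\psi_i$.
\end{itemize}
Let $D$ be diagonal with entries $m_0+1+\tau$ on $I_0$ and $m_0+2\tau$ on
$I_1\cup I_2$. Let $W\in\R^{d\times d}$ be symmetric with otherwise independent
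centered Gaussian entries, of variance $1/N$ off the diagonal and $2/N$ on it.
For $x=(\xi,y)\in\R^{I_1\cup I_2}\oplus\R^d$ we define the symmetric matrices
$A_0$ and $A$ by
\begin{equation}\label{eq:A0}
  \ip{A_0x}{x}=\ip{(D-W)y}{y}
  +\sum_{i\in I_1\cup I_2}\bigl(\sqrt{\gamma\tau}\,y_i
  -\tau\sqrt{\lambda_i}\,\xi_i\bigr)^2,
  \qquad A=\tfrac18A_0+\kappa^{-1}I.
\end{equation}
The deflation subspace is $\cS=\{(\xi,0)\}$ with its coordinate basis. The right
hand side $b\in\cS$ has the entries $\xi_i=\tau\psi_i^{1/4}$ for $i\in I_2$ and
is zero elsewhere. Note that $b$, $V$ and $AV$ do not depend on $W$.

For any input let $\theta$ denote the largest principal angle between $\cS$ and
an invariant subspace belonging to the $\dim\cS$ smallest eigenvalues of $A$.

\begin{lemma}\label{lem:admissible}
With probability at least $0.99$ we have
\begin{equation}\label{eq:good}
  \|W\|\le3\qquad\text{and}\qquad D-W\succeq\tfrac14\tau^2I.
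\end{equation}
In this case $(A,\cS,b)$ is $(K,\kappa)$-admissible. If moreover $K=32$, then
$\sin\theta\le\sqrt\gamma$.
\end{lemma}
\begin{proof}
We use the Sudakov--Fernique inequality \cite[Theorem~2.2.3]{AT}: of two
Gaussian processes with equal means, the one with the larger mean square
increments has the larger expected supremum. Let $w\sim\mathcal N(0,I/N)$. On
the unit sphere $\ip{Wy}{y}$ has the mean square increments
$\frac4N(1-\ip{y}{y'}^2)$. These are at most $\frac4N\|y-y'\|^2$, the mean square
increments of $2\ip{w}{y}$.

For a positive diagonal matrix $H$ we have
$2\ip wy\le\ip{Hw}{w}+\ip{H^{-1}y}{y}$. We obtain the following bound, which has
the form of Lehner's formula \cite{Leh}:
\[
  \mathbb E\,\lambda_{\max}(W-D)\le\tfrac1N\tr H+\lambda_{\max}(H^{-1}-D).
\]
Let $H$ have the entries $1$ on $I_0$ and $2/\tau$ elsewhere. Then the right
hand side is at most
\[
  -\tfrac12\tau^2+\tfrac32\eta\tau^2+\frac{2(r+1)}{\tau N}\le-0.4\,\tau^2 .
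\]
The same comparison gives
$\mathbb E\,\lambda_{\max}(\pm W)\le2\sqrt{d/N}\le2.1$. These eigenvalues are
$\sqrt{2/N}$-Lipschitz functions of independent standard normal variables. Their
variances are thus at most $2/N$, and Chebyshev's inequality gives
\eqref{eq:good}.

Assume \eqref{eq:good}. Then \eqref{eq:A0} gives
$\frac14\tau^2\|y\|^2\le\ip{A_0x}{x}\le7\|x\|^2$, which implies admissibility.

Finally let $K=32$, that is, $\tau=1$. The compression of $A_0$ to $\cS$ has its
spectrum in $[0,\frac1{100}]$, and the off-diagonal block has norm at most
$\sqrt\gamma/10$. By interlacing, the $d$ largest eigenvalues of $A_0$ are at
least $\frac14$. The $\sin\theta$ theorem \cite{DK} bounds $\sin\theta$ by the
norm of the off-diagonal block divided by the gap $\frac14-\frac1{100}$.
\end{proof}

We have $A+\sigma I=\frac18(A_0+\tau^2sI)$ for $s=s_0+8\sigma/\tau^2$. Hence
$s_1,\dots,s_r$ correspond to non-negative shifts. Eliminating $\xi$ from
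$(A_0+\tau^2sI)(\xi,y)=b$ leaves
\begin{equation}\label{eq:reduced}
  (D(s)-W)\,y(s)=u(s).
\end{equation}
Here $D(s)$ arises from $D+\tau^2sI$ by adding $\gamma\tau s/(s+\lambda_i)$ to
the diagonal entries with $i\in I_1\cup I_2$. The vector $u(s)$ is supported on
$I_2$, with entries $\sqrt{\gamma\tau}\,\psi_i^{3/4}/(\psi_i+s)$. The energy of
the solution is
\begin{equation}\label{eq:q}
  q(s)=\ip{(A_0+\tau^2sI)^{-1}b}{b}=q_0(s)+\ip{u(s)}{y(s)},\qquad
  q_0(s)=\sum_{i=1}^r\frac{\psi_i^{1/2}}{\psi_i+s}.
\end{equation}
The number $\sqrt s\,q_0(s)$ is a sum of values of $1/(2\cosh t)$ at points with
spacing $1/p$. Therefore
\begin{equation}\label{eq:q0}
  q_0(s)\le3p\,s^{-1/2},\qquad\|u(s)\|^2\le\gamma\tau\,q_0(s).
\end{equation}

At the points $s_j$ we normalize and put
\[
  u_j=\sqrt{\tau/\gamma}\;\psi_j^{1/4}u(s_j),\qquad
  y_j=\sqrt{\tau/\gamma}\;\psi_j^{1/4}y(s_j),\qquad
  G_j=(D(s_j)-m_jI)^{-1}.
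\]
By construction, $G_j$ is diagonal with entries $g_j^0$ on $I_0$ and
$g_j(\lambda_i)$ elsewhere. In particular $\|G_j\|\le1/\tau$, and \eqref{eq:q0}
gives
\begin{equation}\label{eq:usize}
  \|u_j\|^2\le4\ell\tau^2,\qquad\ip{G_ju_j}{u_j}\le2\ell\tau,\qquad
  \|G_ju_j\|^2\le\ell .
\end{equation}
The functions $g_j$ and $g_jg_l$ are positive, increasing and bounded by
$\tau^{-2}$. Their averages over the quantiles thus differ from their integrals
by at most $\tau^{-2}/N'$. Together with \eqref{eq:pastur} this shows
\begin{equation}\label{eq:traces}
  \bigl|\tfrac1N\tr G_j-m_j\bigr|+\bigl|\tfrac1N\tr(G_jG_l)-k_{jl}\bigr|
  \le\frac{Cr}{\tau^2N}.
\end{equation}

Although all systems share the right hand side $b$, the elimination has
produced $r$ linearly independent ones.

\begin{lemma}\label{lem:cauchy}
The Gram matrix $\Gamma_0$ of $G_1u_1,\dots,G_ru_r$ satisfies
$\det\Gamma_0\ge e^{-8\ell r}$.
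\end{lemma}
\begin{proof}
The vector $G_ju_j$ is supported on $I_2$. By \eqref{eq:g} its entries are
$\psi_i^{3/4}\psi_j^{1/4}/(\beta_j(\psi_i+\psi_j))$. Cauchy's determinant
formula and $\int_0^\infty\log\coth t\,dt=\pi^2/8$ give
\[
  \sqrt{\det\Gamma_0}=\prod_j\frac1{2\beta_j}\prod_{i<j}\tanh^2\frac{j-i}{p}
  \ge\Bigl(\frac{e^{-\pi^2p/4}}{4.2}\Bigr)^r\ge e^{-4pr}.\qedhere
\]
\end{proof}

\section{Complexity Analysis}\label{sec:lower}

Consider a deterministic method which uses $T$ products, applied to the random
input \eqref{eq:A0}. On inadmissible inputs we let it act in any way that
respects this budget. A product with $A$ can be obtained from one product with
$W$. We may therefore assume that the method asks for $Wv_1,\dots,Wv_T$ with
orthonormal $v_t\in\R^d$.

Let $\cF_t$ be the information contained in the first $t$ answers, so that $v_t$
is determined by $\cF_{t-1}$. Put
\[
  \Pi_t=I-\sum_{i\le t}v_iv_i^{\mathsf T},\qquad w_t=\Pi_tWv_t .
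\]
Then
\begin{equation}\label{eq:Wsplit}
  W=\sum_{i\le t}\bigl(w_iv_i^{\mathsf T}+v_iw_i^{\mathsf T}
  +\ip{Wv_i}{v_i}v_iv_i^{\mathsf T}\bigr)+\Pi_tW\Pi_t .
\end{equation}
Conditionally on $\cF_t$, the last term is distributed as $\Pi_t\widetilde
W\Pi_t$ with an independent copy $\widetilde W$ of $W$. This follows by
induction from the orthogonal invariance of $W$ and the independence of its
entries. We take this device from Simchowitz, El Alaoui and Recht \cite{SER};
see also \cite{BHSW}. In particular, conditionally on $\cF_{t-1}$ we have
$w_t\sim\mathcal N(0,\Pi_t/N)$ and $\ip{Wv_t}{v_t}\sim\mathcal N(0,2/N)$.

\begin{lemma}\label{lem:key}
Let $T\le r\ell/\log(1/\rho)$, and let $\tilde y_1,\dots,\tilde y_r\in\R^d$ be
determined by $\cF_T$. With probability at least $0.9$, \eqref{eq:good} holds
and there is an index $j$ with
\[
  \|\Pi_T(y_j-\tilde y_j)\|^2\ge\frac{e^{-9\ell}}{4\tau}
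  \qquad\text{and}\qquad\ip{u_j}{y_j}\le3\ell\tau .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: auxiliary iterates.} For each $j$ we define
\[
  \hat y_{0,j}=G_ju_j,\qquad c_{t,j}=\ip{\hat y_{t-1,j}}{v_t},\qquad
  \hat y_{t,j}=\hat y_{t-1,j}+c_{t,j}G_jw_t,\qquad z_{t,j}=\Pi_t\hat y_{t,j}.
\]
Let $\Gamma_t$ be the Gram matrix of $z_{t,1},\dots,z_{t,r}$ and
$c_t=(c_{t,j})_j\in\R^r$. Since $c_{t,j}=\ip{z_{t-1,j}}{v_t}$, we have
\begin{equation}\label{eq:cc}
  c_tc_t^{\mathsf T}\preceq\Gamma_{t-1}.
\end{equation}
Let $j_*$ be the first index that maximizes $\|z_{T,j}\|$. Let $f_*$ be a unit
vector, determined by $\cF_T$, of which $\Pi_T(\hat y_{T,j_*}-\tilde y_{j_*})$
is a multiple.

For the analysis only, we continue the sequence up to
$T'=T+\lceil2\tau^{-1}\log N\rceil$ by choosing
$v_t=z_{t-1,j_*}/\|z_{t-1,j_*}\|$ for $t>T$. If $z_{t-1,j_*}=0$, we take any
unit vector in the range of $\Pi_{t-1}$. Since $\log(1/\rho)\ge\tau$, we have
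$T\le X$ and $T'\le4X\log N$.

\emph{Step 2: inner products.} We write $\approx$ for equality up to an error of
norm at most $(X\log N)^CN^{-1/2}$, where $C$ does not depend on $C_0$. Such
errors, and their square roots, are below any prescribed power of $1/X$ if $C_0$
is large enough. We claim that with probability at least $0.99$, for all
$t\le T'$ and all $j,l$,
\begin{equation}\label{eq:ips}
  \ip{G_jw_t}{w_t}\approx m_j,\quad\ip{G_jw_t}{G_lw_t}\approx k_{jl},\quad
  \ip{Wv_t}{v_t}\approx0,\quad\ip{G_jw_t}{f}\approx0 .
\end{equation}
Here $f$ runs through $u_l$ and $G_lu_l$, through $v_i$ for $i\le t$, through
$w_i$ and $G_lw_i$ for $i<t$, and also takes the value $f_*$ if $t>T$.

Indeed, every such $f$ is determined by $\cF_{t-1}$ and has
$\mathbb E\|f\|^2\le X^C$. So the last two quantities have second moments at
most $X^C/N$. For $M=G_j$ or $M=G_jG_l$, the quadratic form $\ip{Mw_t}{w_t}$ has
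conditional variance at most $2d\|M\|^2/N^2$. Its conditional mean
$\frac1N\tr(\Pi_tM)$ differs from $\frac1N\tr M$ by at most $t\|M\|/N$. There
are at most $(X\log N)^C$ quantities in all. The claim follows from
\eqref{eq:traces}, Chebyshev's inequality and a union bound. From now on we
assume \eqref{eq:good} and \eqref{eq:ips}.

Suppose that $c_{i,j}^2\le\ell+1$ for all $i\le t$ and all $j$. Expanding
$\hat y_{t,j}=G_j(u_j+\sum_{i\le t}c_{i,j}w_i)$ and using \eqref{eq:ips} gives
\begin{equation}\label{eq:coeff}
  \ip{\hat y_{t,j}}{v_i}\approx c_{i,j},\qquad
  \ip{\hat y_{t,j}}{w_i}\approx m_jc_{i,j}\qquad(i\le t).
\end{equation}
For the first relation we used that $\ip{\hat y_{i-1,j}}{v_i}=c_{i,j}$ by
definition. In the same way
$\ip{\hat y_{t,j}}{\hat y_{t,l}}\approx(\Gamma_0)_{jl}
+k_{jl}\sum_{i\le t}c_{i,j}c_{i,l}$. Subtracting the components along
$v_1,\dots,v_t$ we get
\begin{equation}\label{eq:gram}
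  (\Gamma_t)_{jl}\approx(\Gamma_0)_{jl}-(1-k_{jl})\sum_{i\le t}c_{i,j}c_{i,l}.
\end{equation}
Now \eqref{eq:cc}, \eqref{eq:usize} and $k_{jj}\le1$ show that
$c_{t+1,j}^2\le\ell+1$. By induction \eqref{eq:coeff} and \eqref{eq:gram} hold
for all $t\le T'$. Their errors are uniform in $t$, because for each $t$ they
are derived directly from \eqref{eq:ips}.

\emph{Step 3: the volume decreases slowly.} By \eqref{eq:kernel} the matrix with
entries $k_{jl}c_{t,j}c_{t,l}$ dominates $\rho\,c_tc_t^{\mathsf T}$. Hence
\eqref{eq:gram} gives
\[
  \Gamma_t\succeq\Gamma_{t-1}-(1-\rho)\,c_tc_t^{\mathsf T}-\delta I
\]
with a positive number $\delta\approx0$. The matrices
$\widehat\Gamma_t=\Gamma_t+t\delta I$ are positive definite, and by
\eqref{eq:cc} they satisfy
\[
  \det\widehat\Gamma_t\ge
  \bigl(1-(1-\rho)\ip{\widehat\Gamma_{t-1}^{-1}c_t}{c_t}\bigr)
  \det\widehat\Gamma_{t-1}\ge\rho\det\widehat\Gamma_{t-1}.
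\]
Hadamard's inequality and Lemma~\ref{lem:cauchy} yield
\begin{equation}\label{eq:zT}
  \|z_{T,j_*}\|^2+T\delta\ge(\rho^T\det\Gamma_0)^{1/r}\ge e^{-9\ell}.
\end{equation}

\emph{Step 4: the iterates approach the solution.} We now fix $j=j_*$, drop
this index from the auxiliary quantities, and write $k=k_{jj}$. For $t>T$ we
have $c_t=\|z_{t-1}\|$, so \eqref{eq:gram} gives
$\|z_t\|^2\approx k\|z_{t-1}\|^2$. Since $k\le1-\tau/2$, the choice of $T'$
implies $\|z_{T'}\|^2\approx0$. For the rest of the proof we allow $N^{-1/4}$ in
place of $N^{-1/2}$ in the definition of $\approx$. Then $z_{T'}\approx0$.

By \eqref{eq:Wsplit}, \eqref{eq:coeff} and $D(s_j)=G_j^{-1}+m_jI$ we have
\[
  W\hat y_{T'}\approx\sum_{t\le T'}c_t(w_t+m_jv_t),\qquad
  D(s_j)\hat y_{T'}\approx u_j+\sum_{t\le T'}c_t(w_t+m_jv_t).
\]
Thus $(D(s_j)-W)\hat y_{T'}\approx u_j$. As $D(s_j)-W\succeq\frac14\tau^2I$, it
follows that $y_j\approx\hat y_{T'}$. In particular
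$\ip{u_j}{y_j}\approx\ip{G_ju_j}{u_j}$, and the second assertion follows from
\eqref{eq:usize}.

Finally put $f=\hat y_{T'}-\hat y_T=\sum_{t>T}c_tG_jw_t$. By \eqref{eq:ips} we
have $\Pi_Tf\approx f$ and $\ip{f}{f_*}\approx0$. The component of
$\Pi_T(y_j-\tilde y_j)$ orthogonal to $f_*$ is therefore $\approx f$. By
\eqref{eq:ips}, \eqref{eq:gram} and \eqref{eq:kdiag},
\[
  \|f\|^2\approx k\sum_{t>T}c_t^2\approx\frac{k}{1-k}\|z_T\|^2
  \ge\frac{\|z_T\|^2}{3.41\,\tau}.
\]
Together with \eqref{eq:zT} this proves the first assertion.
\end{proof}

We translate the lemma into lower bounds for the two tasks.

\begin{proposition}\label{prop:lower}
There is an absolute constant $C_1\ge1$ with the following property. Let
$\gamma\in(0,1]$ and let $p,\ell,r$ satisfy \eqref{eq:param}. Assume
\[
  \eps^2\le\gamma\,e^{-C_1\ell}\quad\text{for \textup{(Sh)}},\qquad\qquad
  \eps\le\gamma\,(Kre^\ell)^{-C_1}\quad\text{for \textup{(Sq)}}.
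\]
Then a method which solves the task with probability at least $2/3$ on every
input \eqref{eq:A0} that satisfies \eqref{eq:good} needs more than
\[
  \frac{r\ell}{C_*\log(1+\tau/\gamma^2)}
\]
products.
\end{proposition}
\begin{proof}
The displayed number equals $r\ell/\log(1/\rho)$. Suppose that the method uses
no more products than this. By Lemma~\ref{lem:admissible} we can fix its random
choices so that, for random $W$, it succeeds with probability at least $0.66$.
We show that this probability is at most $0.2$.

\emph{Task} (Sh). Let $\tilde y_j$ be the $y$-part of the output for the shift
belonging to $s_j$, scaled like $y_j$. On the event of Lemma~\ref{lem:key} there
is a $j$ for which the squared error in the norm of $A_0+\tau^2s_jI$ is at least
\[
  \frac{\tau^2}4\cdot\frac\gamma\tau\,\psi_j^{-1/2}\cdot\frac{e^{-9\ell}}{4\tau}
  =\frac{\gamma\,e^{-9\ell}}{16}\,\psi_j^{-1/2}.
\]
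For the same $j$, \eqref{eq:q} and \eqref{eq:q0} give
$q(s_j)\le7\ell\psi_j^{-1/2}$. The squared relative error thus exceeds
$\gamma e^{-14\ell}$, and the method fails if $C_1\ge14$.

\emph{Task} (Sq). By \eqref{eq:stieltjes}, $\ip{A^{-1/2}b}{b}$ is a known
multiple of
\[
  Q=\int_{s_0}^\infty q(s)\,(s-s_0)^{-1/2}\,ds .
\]
If the output $\tilde x$ satisfies (Sq), then
$|\ip{\tilde x-A^{-1/2}b}{b}|\le\eps\ip{A^{-1/2}b}{b}$. The method thus provides
a number $\widetilde Q$, determined by $\cF_T$, with
$|\widetilde Q-Q|\le\eps Q$ in case of success. Under \eqref{eq:good} we have
$q\le5q_0/\tau$ and hence $Q\le5\pi r/\tau\le16X$.

Write $W=W^\circ+a\Pi_T$ with $a=\tr(\Pi_TW)/(d-T)$. Conditionally on $\cF_T$,
the number $a$ is independent of $W^\circ$ and normal with variance
$2/(N(d-T))$. Its density is thus at most $N$. For fixed $\cF_T$ and $W^\circ$
we regard $Q$ as a function of $a$ on the interval where $D-W$ is positive
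definite. By \eqref{eq:reduced} and \eqref{eq:q},
\[
  \frac{dQ}{da}=\int_{s_0}^\infty\|\Pi_Ty(s)\|^2(s-s_0)^{-1/2}\,ds\ge0 .
\]

We apply Lemma~\ref{lem:key} with $\tilde y_j=0$. On its event there is a $j$
with
\[
  \|\Pi_Ty(s_j)\|\ge\tfrac12\sqrt\gamma\,\psi_j^{-1/4}e^{-9\ell/2}.
\]
For $s\in[s_j,2s_j]$ we have $\|su'(s)\|\le\|u(s)\|$ and $\|sD'(s)\|\le2$.
Differentiating \eqref{eq:reduced} and using \eqref{eq:q0} gives
\[
  \|sy'(s)\|\le36\,\tau^{-4}\|u(s)\|\le X^C\sqrt\gamma\,\psi_j^{-1/4}.
\]
Half of the lower bound for $\|\Pi_Ty(s_j)\|$ therefore persists on an interval
$[s_j,(1+X^{-C})s_j]$. It follows that $dQ/da\ge\gamma X^{-C}$ on this event.

Since $Q$ is monotone in $a$, the set of all $a$ with $dQ/da\ge\gamma X^{-C}$
and $|Q-\widetilde Q|\le16\eps X$ has Lebesgue measure at most
$32\eps X^{C+1}/\gamma$. The probability of success is thus at most
$0.1+32N\eps X^{C+1}/\gamma$. As $N\le2X^{C_0}$ and $e\le X\le Kre^\ell$, this
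is at most $0.2$ if $C_1$ is large enough.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
There are absolute constants $\eps_0,C_2>0$ such that the following holds. Let
$32\le K\le\kappa$, $\kappa\ge10^6$, $\eps\le\eps_0$ and $L=\log(1/\eps)$. Then
\[
  \Tsh=\Theta\biggl(\sqrt K\,L^2\,
  \log\Bigl(1+\frac{\sqrt{\kappa/K}}{L}\Bigr)\biggr).
\]
If in addition $\eps\le(K\log\kappa)^{-C_2}$, then $\Tsq$ has the same order.
\end{theorem}
\begin{proof}
The upper bounds are Proposition~\ref{prop:upper}. Let $R=\sqrt{\kappa/K}$. If
$R<150$, we replace $K$ by $\kappa/150^2\ge32$. This shrinks the class of
admissible inputs and changes $\Phi$ by a bounded factor. So let $R\ge150$ and
choose
\[
  \gamma=1,\qquad\ell=\frac{L}{4C_1},\qquad
  p=\min\Bigl\{\ell,\frac R{150}\Bigr\},\qquad
  r=\Bigl\lfloor p\log\frac{R}{50p}\Bigr\rfloor .
\]
For small $\eps_0$ we have $p\ge1$ and $r\ge1$, and \eqref{eq:param} holds. For
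either value of the minimum,
\[
  r\ge c\,p\log(1+R/p)\ge c\,L\log(1+R/L).
\]
The assumption of Proposition~\ref{prop:lower} for (Sh) holds because
$e^{-C_1\ell}=\eps^{1/4}$. For (Sq) we take $C_2=2C_1$ and use
$r\le e^\ell\log\kappa$ to get
\[
  (Kre^\ell)^{C_1}\le(K\log\kappa)^{C_1}\eps^{-1/2}\le\eps^{-1}.
\]
In both cases more than $r\ell/(C_*\tau)\ge c\,\Phi$ products are needed.
\end{proof}

\begin{remark}\rm
The proof for (Sh) uses only $r=\Theta(L\log(1+\sqrt{\kappa/K}/L))$ shifts,
which are known in advance. For these shifts, $r$ independent runs of deflated
CG are optimal up to a constant factor.
\end{remark}

For $L\ge\sqrt{\kappa/K}$ we have $\Phi=\Theta(\sqrt\kappa\,L)$, and $K$
disappears from the bound. Letting $\eps\to0$ in Theorem~\ref{thm:main} gives
the following statement on rates of convergence.

\begin{corollary}\label{cor:rate}
Let $32\le K\le\kappa$ and $\kappa\ge10^6$. Suppose that for every $T$ some
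method solves \textup{(Sh)} or \textup{(Sq)} with $T$ products to the tolerance
$M\omega^T$ on all $(K,\kappa)$-admissible inputs. Here $M$ and $\omega<1$ may
depend on $K$ and $\kappa$. Then $\omega\ge\exp(-C/\sqrt\kappa)$.
\end{corollary}

The result extends from deflation to preconditioning.

\begin{corollary}\label{cor:prec}
Theorem~\ref{thm:main} remains true if the method receives, instead of a
deflation subspace, an explicit symmetric matrix $\widetilde A$ with
$\widetilde A\preceq A\preceq K\widetilde A$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:dcg} holds for CG preconditioned with $\widetilde A+\sigma I$.
This gives the upper bound. Conversely, from $V$ and $AV$ one can form
\[
  \widetilde A=AV(V^{\mathsf T}AV)^{-1}(AV)^{\mathsf T}+K^{-1}(I-\pi(\cS)).
\]
The first term is $A\pi_A(\cS)$. The deflated matrix $A(I-\pi_A(\cS))$ is
symmetric with kernel $\cS$, and its other eigenvalues lie in $[K^{-1},1]$.
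Hence $\widetilde A\preceq A\preceq K\widetilde A$. Every method of the new kind
thus yields a method in the sense of Definition~\ref{def:model}.
\end{proof}

\section{Accuracy of the Deflated Eigenvectors}\label{sec:accuracy}

We now assume that $\cS$ approximates the invariant subspace of the smallest
eigenvalues, with largest principal angle $\theta$. For a single system,
$\sin\theta\le\kappa^{-1/2}$ keeps the effective condition number within a
factor of four of its value for exact eigenvectors \cite[Proposition~4.3]{KR}.
For our two tasks the required accuracy is tied to $\eps$.

We begin with sufficient conditions. The method for (Sq) evaluates the first
order perturbation expansion of $A^{-1/2}b$. It is cheap because the integration
over the shifts can be carried out before the last products are formed.

\begin{proposition}\label{prop:twosweep}
On $(K,\kappa)$-admissible inputs, $\cO(\sqrt K\,L)$ products suffice
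\begin{itemize}
\item for \textup{(Sh)} if $\sin\theta\le c\,\eps/\sqrt{K\kappa}$,
\item for \textup{(Sq)} if $\sin\theta\le c\,\sqrt\eps/\sqrt{K\kappa}$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $A=(A_{ij})$ and $b=(b_1,b_2)$ in block form with respect to
$\cS\oplus\cS^\perp$. The blocks $A_{11}$ and $A_{21}=A_{12}^{\mathsf T}$ are
known, and a product with $A_{22}$ costs one product with $A$. We have
$A_{11}\succeq\kappa^{-1}I$, and \eqref{eq:wap} gives
$K^{-1}I\preceq A_{22}\preceq I$.

Let $\mathcal U$ be the invariant subspace. The commutator of $A$ and
$\pi(\cS)$ has norm $\|A_{21}\|$. It equals the commutator of $A-\frac12I$ and
$\pi(\cS)-\pi(\mathcal U)$. Hence $\|A_{21}\|\le\sin\theta$. Put
\[
  E=A-\diag(A_{11},A_{22}),\qquad M=\diag(A_{11},A_{22})+\sigma I,\qquad
  \widehat E=M^{-1/2}EM^{-1/2}.
\]
Then $\|\widehat E\|\le\omega:=\sqrt{K\kappa}\sin\theta\le\frac12$. In
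particular $\frac12M\preceq A+\sigma I\preceq\frac32M$.

Let $\delta=c\eps$. The Chebyshev iteration provides polynomials
$p_\sigma(\lambda)=\sum_{i\le k}a_i(\sigma)\lambda^i$ of a common degree
$k=\cO(\sqrt K\,L)$ with
\[
  |1-(\lambda+\sigma)p_\sigma(\lambda)|\le\delta
  \qquad\text{for }\lambda\in[K^{-1},1],\ \sigma\ge0 .
\]
Their coefficients are continuous in $\sigma$ and decay at least like
$1/\sigma$. Let $R_\sigma=\diag((A_{11}+\sigma I)^{-1},p_\sigma(A_{22}))$. Then
\[
  \|M^{1/2}R_\sigma M^{1/2}-I\|\le\delta,\qquad
  M^{1/2}(A+\sigma I)^{-1}M^{1/2}=(I+\widehat E)^{-1}
  =I-\widehat E+\cO(\omega^2).
\]
Thus $R_\sigma b$ has relative energy error $\cO(\delta+\omega)$. It is
available for all $\sigma$ from the vectors $A_{22}^ib_2$, $i\le k$. This proves
the first assertion.

Likewise $\tilde x(\sigma)=R_\sigma b-R_\sigma ER_\sigma b$ has relative energy
error $\cO(\delta+\omega^2)$. Under the second assumption
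$\tilde x=\int\tilde x(\sigma)\,d\mu(\sigma)$ therefore satisfies (Sq), by
Lemma~\ref{lem:integrate}. Its first block is
\[
  \tilde x_1=\int(A_{11}+\sigma I)^{-1}
  \bigl(b_1-A_{12}\,p_\sigma(A_{22})b_2\bigr)\,d\mu(\sigma),
\]
which again needs only the vectors $A_{22}^ib_2$. Its second block is
\[
  \tilde x_2=\sum_{i\le k}A_{22}^i\,f_i,\qquad
  f_i=\int a_i(\sigma)\bigl(b_2-A_{21}(A_{11}+\sigma I)^{-1}b_1\bigr)\,d\mu(\sigma).
\]
The vectors $f_i$ require no products, and Horner's rule evaluates the sum with
$k$ products. The total is $2k$.
\end{proof}

The powers of $\eps$ in Proposition~\ref{prop:twosweep} cannot be lowered.

\begin{theorem}\label{thm:angle}
Let $0<\alpha<1$ for the task \textup{(Sh)} and $0<\alpha<\frac12$ for the task
\textup{(Sq)}. There are $c_\alpha,\eps_\alpha>0$, depending only on $\alpha$,
with the following property. Let
\[
  \eps\le\eps_\alpha,\qquad L^3\le\kappa\le\eps^{-1},\qquad
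  \eps^\alpha\le\vartheta\le\tfrac12 .
\]
Then a method which solves the task with probability at least $2/3$ on every
$(32,\kappa)$-admissible input with $\sin\theta\le\vartheta$ needs at least
\[
  c_\alpha\,\frac{L^2\log\kappa}{\log(1/\vartheta)}
\]
products.
\end{theorem}
\begin{proof}
We apply Proposition~\ref{prop:lower} with $K=32$ and $\gamma=\vartheta^2$. By
Lemma~\ref{lem:admissible} the hard inputs satisfy $\sin\theta\le\vartheta$. Let
$\alpha'=1-\alpha$ for (Sh) and $\alpha'=\frac12-\alpha$ for (Sq), and choose
\[
  p=\ell=\frac{\alpha'L}{C_1},\qquad
  r=\Bigl\lfloor p\log\frac{\sqrt{\kappa/32}}{50p}\Bigr\rfloor .
\]
Since $p\le L\le\kappa^{1/3}$, the argument of the logarithm is at least
$\kappa^{1/6}/300$. For small $\eps$, condition \eqref{eq:param} therefore holds
and $c\,p\log\kappa\le r\le L^2$.

For (Sh) we have $\gamma e^{-C_1\ell}\ge\eps^{1+\alpha}\ge\eps^2$. For (Sq) and
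small $\eps$ we have
\[
  \gamma\,(32re^\ell)^{-C_1}\ge\eps^{1/2+\alpha}(32L^2)^{-C_1}\ge\eps .
\]
The assertion follows from $\log(1+\gamma^{-2})\le5\log(1/\vartheta)$.
\end{proof}

For example, take $\vartheta=\kappa^{-1/2}$, the accuracy which suffices for one
system. If $L^3\le\kappa\le\eps^{-1/2}$ and $\eps$ is small, both tasks still
need $\Omega(L^2)$ products, whereas one solve takes $\cO(L)$. Taking
$\vartheta=\eps^\alpha$ and comparing with Proposition~\ref{prop:twosweep}, we
obtain the thresholds.

\begin{corollary}\label{cor:threshold}
Fix $K\ge32$ and $\alpha>0$. Let $\eps\to0$ with $\kappa\ge L^3$ and
$\log\kappa=o(L)$. Consider the $(K,\kappa)$-admissible inputs with
$\sin\theta\le\eps^\alpha$. Put $\alpha_*=1$ for \textup{(Sh)} and
$\alpha_*=\frac12$ for \textup{(Sq)}. If $\alpha>\alpha_*$, then
$\cO(\sqrt K\,L)$ products suffice. If $\alpha<\alpha_*$, then at least
$c_\alpha L\log\kappa$ products are necessary.
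\end{corollary}

\section{Conclusions}

In the parameter range of Theorem~\ref{thm:main}, the benefits of an inexact
deflation subspace and of a common Krylov subspace cannot be had together. The
optimal strategy, up to a constant factor, is to use multishift CG above a
cutoff and separate deflated solves below it. At very small tolerances the
subspace does not improve the order of the worst-case cost at all. In the regime
of Corollary~\ref{cor:threshold}, the cost of a single solve is recovered only
if the accuracy of the eigenvectors grows with that of the result. For the
inverse square root, half the number of digits is asymptotically the right
amount.

The lower bounds are worst-case statements with large, unoptimized constants.
The hard matrices are dense and their deflation subspaces are large, so a
particular sparse operator may well be easier. Two questions remain open: the
complexity of (Sq) for $\eps>(K\log\kappa)^{-C_2}$, and the exact dependence of
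the cost on $\theta$ between the bounds of Section~\ref{sec:accuracy}.

\end{document}
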